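\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\gM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\bb}{\,\|\,}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\title{Bounding Divergences along Probability Paths\\ with H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Probability Path Divergence (PPD) is a training loss for Continuous
Normalizing Flows (CNFs) on manifolds. Ben-Hamu et al.\ proved that, depending
on its order $\ell$, it dominates the total variation, $\alpha$, or reverse KL
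divergence between target and model. We give a short proof that covers all
$1\le\ell\le\infty$ at once. It consists of one differentiation along the flow
and one application of H\"older's inequality. The proof needs no mass
conservation theorem, no division into cases, and no convergence theorem for
integrals. It also shows where the three divergences come from, and removes the
finiteness assumption from the reverse KL bound.
\end{abstract}

\section{Introduction}

A CNF \citep{chen2018neural} carries a prior density along the flow of a vector
field $v$, and so traces out a path of densities $q_t$.
\citet{benhamu2022matching} proposed fitting this path to a prescribed one,
$p_t$, by penalizing the residual $R$ that $p$ and $v$ leave in the logarithmic
form of the continuity equation. Their loss, the PPD of order $\ell$, is the
$\ell$-th moment of $R$ under the target path. Their main theorem (Theorem~2 in
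that paper) justifies the loss: its $\ell$-th root bounds an $f$-divergence
between $p_T$ and $q_T$ at every time $T$.

The original proof starts from the loss. It uses the mass conservation theorem
and a two-parameter flow to rewrite the PPD in terms of the ratio $p/q$, and
then treats $\ell=1$ and $1<\ell<\infty$ in turn. The rewritten loss has no
meaning at $\ell=\infty$, so this case takes a further limiting argument.

We start from the divergence instead. Differentiating it along the flow shows
that, for any $C^1$ function $f$ with $f(1)=0$, it is at most
$\E\abs{f'(p/q)R}$, where the expectation is under the target path. Since
$\E[q/p]=1$, H\"older's inequality bounds this by the $L^\ell$ norm of $R$ as
soon as
\[
  \abs{f'(s)}=s^{1/\ell-1}.
\]
Integrating this condition produces the three divergences of the theorem. The
resulting proof has the following features: (i)~Its only geometric input is
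Liouville's formula for the Jacobian, which we also prove. (ii)~The order
$\ell$ enters only in the last line, where $1$ and $\infty$ are as admissible
as any other exponent. (iii)~It bounds the integral of $\abs{f}$, so finiteness
of the divergence is part of the conclusion. The ingredients are classical, and
following $p/q$ along trajectories is already the idea of the original proof.
Section~\ref{s:previous} gives the attributions, once the argument is in place.

\section{Preliminaries}

Throughout, $\gM$ is a smooth Riemannian manifold, not necessarily compact,
with volume measure $dV$. A \emph{probability path} is a positive $C^1$
function $(t,x)\mapsto p_t(x)$ on $[0,1]\times\gM$ with $\int_\gM p_t\,dV=1$
for every $t$. A CNF is a family of diffeomorphisms $\phi_t:\gM\to\gM$,
$t\in[0,1]$, that solves
\begin{equation}\label{e:ode}
  \partial_t\phi_t=v_t\circ\phi_t,\qquad \phi_0=\mathrm{id}
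\end{equation}
for a smooth time-dependent vector field $v$.

Let $J_t>0$ be the Jacobian of $\phi_t$ with respect to $dV$. For a continuous
function $h$ on $\gM$, write $\phi_t^*h=(h\circ\phi_t)J_t$ for its pull-back as
a density. By change of variables,
\begin{equation}\label{e:change}
  \int_\gM\abs{\phi_t^*h}\,dV=\int_\gM\abs{h}\,dV.
\end{equation}
The Jacobian obeys Liouville's formula, whose short proof is recalled in
Appendix~\ref{a:liouville}:
\begin{equation}\label{e:liouville}
  \partial_tJ_t=\big(\dv(v_t)\circ\phi_t\big)J_t.
\end{equation}

\begin{definition}
A probability path $q$ is \emph{generated} by the CNF $\phi_t$ when
$\phi_t^*q_t=q_0$ for every $t\in[0,1]$.
\end{definition}

The $f$-divergence of two positive densities is
$D_f(\mu\bb\nu)=\int_\gM f(\mu/\nu)\,\nu\,dV$. We use the convention
$1/\infty=0$.

\section{Comparing CNF and target probability}

Fix a target probability path $p$ and a CNF $\phi_t$ with vector field $v$. We
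first identify the residual as a time derivative, and then prove the bound.

\subsection{The logarithmic mass conservation residual}

The residual of the pair $p,v$ is the continuous function
\[
  R_t=\partial_t\log p_t+\ip{\nabla\log p_t,v_t}+\dv(v_t).
\]

\begin{lemma}\label{lem:residual}
At every point of $[0,1]\times\gM$ we have
$\partial_t(\phi_t^*p_t)=\phi_t^*(R_tp_t)$.
\end{lemma}

\begin{proof}
By the product rule, \eqref{e:ode} and \eqref{e:liouville},
\[
  \partial_t\big[(p_t\circ\phi_t)J_t\big]
  =\Big[\big(\partial_tp_t+\ip{\nabla p_t,v_t}+p_t\,\dv(v_t)\big)
     \circ\phi_t\Big]J_t
  =\phi_t^*(R_tp_t).\qedhere
\]
\end{proof}

In particular, $\phi_t$ generates $p$ exactly when $R\equiv0$. This recovers
Theorem~1 of \citet{benhamu2022matching}, although we will not need it.

\subsection{The path divergence bound}

Let $\mathbb P$ be the probability measure $p_t(x)\,dV_x\,dt$ on
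$[0,1]\times\gM$. We write $\E$ for its expectation and
$\norm{\cdot}_\ell\in[0,\infty]$ for its $L^\ell$ norm. If $q$ is the path
generated by $\phi_t$ from $p_0$, the PPD is
\[
  \dist_\ell(p\bb q)=\E\abs{R}^\ell,
  \qquad\text{that is,}\qquad
  \dist_\ell(p\bb q)^{1/\ell}=\norm{R}_\ell .
\]
At $\ell=\infty$, \citet{benhamu2022matching} read $\dist_\ell^{1/\ell}$ as
$\liminf_{k\to\infty}\dist_k^{1/k}$. This equals $\norm{R}_\infty$, because
$c\,\mathbb P(\abs{R}>c)^{1/k}\le\norm{R}_k\le\norm{R}_\infty$ for every $c>0$.
So the second identity holds for all $1\le\ell\le\infty$.

Define, for $s>0$,
\begin{equation}\label{e:f}
  f_\ell(s)=\int_s^1u^{1/\ell-1}\,du=
  \begin{cases}
    1-s & \ell=1,\\
    \ell\,(1-s^{1/\ell}) & 1<\ell<\infty,\\
    -\log s & \ell=\infty.
  \end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $p,q$ be probability paths with $q_0=p_0$, and suppose that $q$ is
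generated by the CNF $\phi_t$. For every $1\le\ell\le\infty$ and every
$T\in[0,1]$,
\begin{equation}\label{e:main}
  \int_\gM\abs{f_\ell\Big(\frac{p_T}{q_T}\Big)}\,q_T\,dV
  \;\le\;\dist_\ell(p\bb q)^{1/\ell}.
\end{equation}
In particular $D_f(p_T\bb q_T)\le\dist_\ell(p\bb q)^{1/\ell}$, where
$f(s)=\abs{s-1}$ if $\ell=1$ (total variation), $f(s)=\ell(1-s^{1/\ell})$ if
$1<\ell<\infty$ ($\alpha$-divergence), and $f(s)=-\log s$ if $\ell=\infty$
(reverse KL).
\end{theorem}

The last sentence is Theorem~2 of \citet{benhamu2022matching}, without their
assumption that the reverse KL divergence is finite. It follows from
\eqref{e:main} because $\abs{f}=\abs{f_\ell}$.

\begin{proof}
Put $r_t=p_t/q_t$. Since $\phi_t^*q_t=p_0$, we have
$r_t\circ\phi_t=(\phi_t^*p_t)/p_0$. The chain rule and
Lemma~\ref{lem:residual} therefore give, at each point of $\gM$,
\begin{equation}\label{e:chain}
  \partial_t\,\phi_t^*\big(f_\ell(r_t)\,q_t\big)
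  =\partial_t\Big[f_\ell\Big(\frac{\phi_t^*p_t}{p_0}\Big)\,p_0\Big]
  =\phi_t^*\big(f_\ell'(r_t)\,R_t\,p_t\big).
\end{equation}
The bracket vanishes at $t=0$, as $f_\ell(1)=0$. Integrate over $[0,T]$, take
absolute values, and integrate over $\gM$. By Tonelli's theorem and
\eqref{e:change},
\begin{equation}\label{e:pairing}
  \int_\gM\abs{f_\ell(r_T)}\,q_T\,dV
  \le\int_0^T\!\!\int_\gM\abs{f_\ell'(r_t)\,R_t}\,p_t\,dV\,dt
  \le\E\abs{f_\ell'(r)\,R}.
\end{equation}
Finally, $\E[q/p]=\int_0^1\!\int_\gM q_t\,dV\,dt=1$, so by H\"older's
inequality
\[
  \E\abs{f_\ell'(r)\,R}
  =\E\Big[\abs{R}\,(q/p)^{1-1/\ell}\Big]
  \le\norm{R}_\ell\,\big(\E[q/p]\big)^{1-1/\ell}
  =\norm{R}_\ell.\qedhere
\]
\end{proof}

The derivative in \eqref{e:chain} is taken pointwise, and only non-negative
functions are integrated over $\gM$. This is why no decay or integrability
hypothesis appears.

\subsection{Time distributions}

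Our definition of the PPD samples $t$ uniformly, as does the proof of
\citet{benhamu2022matching}. Suppose instead that $t$ has a density $w>0$, and
call the resulting loss $\dist^w_\ell$. Let $1\le\ell<\infty$ and
$1/\ell+1/\ell'=1$. Applying H\"older's inequality to the middle term of
\eqref{e:pairing}, with the factors $w^{1/\ell}\abs{R}$ and
$w^{-1/\ell}(q/p)^{1/\ell'}$, gives
\[
  \int_\gM\abs{f_\ell(r_T)}\,q_T\,dV
  \le\big\Vert w^{-1/\ell}\big\Vert_{L^{\ell'}[0,T]}\;
  \dist^w_\ell(p\bb q)^{1/\ell}.
\]
For $w\equiv1$ the constant is $T^{1-1/\ell}$. For general $w$ it cannot be
replaced by $1$. To see this, take $v=0$ and $p_t=(1-t^2)\mu+t^2\nu$ for
distinct smooth positive densities $\mu,\nu$. Then $q_t=\mu$ and
\[
  \dist^w_1(p\bb q)=\int_0^12t\,w(t)\,dt\;\int_\gM\abs{p_1-q_1}\,dV.
\]
The first factor is $5/6$ for $w(t)=3/2-t$. It is $1$ for uniform time, so the
same example gives equality in \eqref{e:main} at $\ell=T=1$.

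\section{Previous works}\label{s:previous}

\subsection{Relations to the original proof}

The closest work is the proof of \citet{benhamu2022matching}, which is the only
earlier proof of the full statement that we know. We keep its idea of
integrating a function of $p/q$ along trajectories. Moreover, for finite
$\ell$, its Jensen step and our H\"older step are the same estimate, written
under the model path and the target path respectively.

Two parts of that proof disappear. The first is the trajectory formula for the
PPD (their Lemma~1, with Appendices~A and~B). It is obtained by deriving a PDE
for $\log q$ from the mass conservation theorem, subtracting it from the
residual, and passing through a two-parameter flow. We use only the definition
$\phi_t^*q_t=p_0$, and never rewrite the loss.

The second is the treatment of $\ell=\infty$ (their Appendix~C). It shows that
$f_\ell$ increases to $-\log$, checks that each $f_\ell(r_T)$ is integrable,
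and applies monotone convergence under a finiteness assumption. Here the reverse
KL bound is the $L^\infty$--$L^1$ instance of H\"older's inequality, and does
not depend on the bounds for finite $\ell$.

\subsection{Relations to stability estimates for the continuity equation}

Versions of the case $\ell=1$, for a target driven by a second vector field,
have since been proved several times. \citet[Theorem~A.1]{huang2024convergence}
use characteristics in $\Real^d$, \citet[Theorem~3.3]{huang2025improving} use
Duhamel's formula, and \citet{guan2026total} differentiate
$\int(p_t-q_t)_+$ on a manifold. For $f_1(s)=1-s$, the time integral of
\eqref{e:chain} is that Duhamel formula. Our proof shows that the whole theorem
costs only a chain rule and a H\"older inequality more than this special case.

\citet{tian2024liouville} accumulate the residual along trajectories to obtain
importance weights. \citet{albergo2024nets} bound the reverse KL divergence by
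the $L^2$ norm of the residual under the \emph{model} path, which is a
different quantity from the PPD.

\subsection{Relations to entropy methods and information geometry}

Differentiating $f(p/q)\,q$ for a general $f$ is a standard device. It
underlies the general relative entropy method \citep{michel2004general} and is
akin to the renormalization of transport equations
\citep{diperna1989ordinary}. We make no claim of novelty for \eqref{e:chain} or
Lemma~\ref{lem:residual}. Time derivatives of $\alpha$-type divergences of
discrete distributions are bounded by \citet{karbowski2023bounds}. Lastly,
Lemma~\ref{lem:residual} identifies $\norm{R_t}_{L^\ell(p_t)}$, for
$1<\ell<\infty$, with the speed of the curve $\phi_t^*p_t$ in the
$L^\ell$-Fisher--Rao metric of \citet{bauer2023lp}.

\section{Limitations and Future Work}

Our contribution is the proof, and the improvements to the statement are
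by-products. The right-hand side of \eqref{e:main} may be infinite. For
$\ell=\infty$ this happens whenever the residual is unbounded. We also retain
the setting of positive densities and smooth flows. Extending the argument to
Sobolev vector fields would require a weak form of \eqref{e:chain}, which we do
not pursue.

\section{Conclusions}

The $\ell$-th root of the PPD is the $L^\ell$ norm of a residual. An
$f$-divergence between target and model is controlled by pairing that residual
with $f'(p/q)$. For the total variation, $\alpha$, and reverse KL divergences,
this second factor has norm one in the conjugate space, and the three bounds
are a single case of H\"older's inequality.

\appendix

\section{Proof of Liouville's formula}\label{a:liouville}

This is the textbook computation. Fix $x\in\gM$ and $t_0\in[0,1]$. Choose
charts around $x$ and $\phi_{t_0}(x)$, in which $dV$ has densities $\rho$ and
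$\sigma$ respectively. For $t$ near $t_0$, let $A_t$ be the matrix of
$D\phi_t(x)$ in these charts, so that
$J_t(x)=\sigma(\phi_t(x))\abs{\det A_t}/\rho(x)$. Differentiating \eqref{e:ode}
in $x$ gives $\dot A_t=Dv_t(\phi_t(x))A_t$. Since
$\partial_t\log\abs{\det A_t}=\mathrm{tr}(\dot A_tA_t^{-1})$, we get
\[
  \partial_t\log J_t(x)
  =\sum_i\big(v_t^i\,\partial_i\log\sigma+\partial_iv_t^i\big)(\phi_t(x))
  =\dv(v_t)(\phi_t(x)),
\]
by the coordinate formula $\dv(v)=\sigma^{-1}\sum_i\partial_i(\sigma v^i)$.
\qed

\end{document}
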